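\documentclass[letterpaper,english]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tO}{\mathsf{O}}
\newcommand{\tL}{\mathsf{L}}
\newcommand{\tM}{\mathsf{M}}
\newcommand{\tR}{\mathsf{R}}
\newcommand{\tS}{\mathsf{S}}

\begin{document}
\title{Crystallization of Vertex Covers on the Hanoi Network HN5}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every vertex cover of the Hanoi network HN5 covers some edges at both ends.
Each such edge is given a weight $1/\lambda$, and the resulting hard-core
lattice gas is solved rigorously. It has long-range order on one of three
sublattices if and only if $\lambda>2$. The threshold is the same for every
finite chemical potential $\mu$ and for $\mu=\infty$, where only minimum
covers remain. The critical exponent differs: the order parameter vanishes as
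$(\lambda-2)^{\beta}$, with $\beta=4/5$ for finite $\mu$ and $\beta=4/15$ for
minimum covers. At $\lambda=2$ it decays with the system size $N$ as
$(\log N)^{-\beta}$. A typical infinite network has one Gibbs state for
$\lambda\leq2$ and exactly three extremal ones for $\lambda>2$. Nevertheless,
the free energy is infinitely differentiable at all finite $\mu$. The crystal
also affects the unweighted problem. For uniformly random minimum covers, the
structure factor at wave number $2\pi/3$ diverges as $N^{0.6009\ldots}$, with
an exponent that is found in closed form.
\end{abstract}
\maketitle

\section{Introduction}

A vertex cover of a graph is a set of vertices that meets every edge. The
vertices outside the cover can be viewed as the particles of a hard-core
lattice gas~\cite{Weigt01}. Boettcher and Hartmann~\cite{BH} analyzed this gas
with the renormalization group (RG) on the Hanoi networks HN3 and
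HN5~\cite{BGG,BCZ}. On HN5, a minimum cover contains two thirds of the sites.
They found exponentially many such covers and no phase transition at any
finite chemical potential $\mu$. In their simulations, the minimum covers of
large networks resembled a set of random vectors.

Reference~\cite{BH} also points out that the covers of such frustrated graphs
are imperfect, because some edges have to be covered at both ends. We ask what
happens when these double coverings carry a cost. Which covers have the fewest
of them, and is a finite cost enough to bring order to the solutions? In the
bulk of HN3 the cost only shifts $\mu$, since all degrees are equal. On HN5,
whose degrees are distributed exponentially, it is an independent parameter.

We give each doubly covered edge of HN5 the weight $1/\lambda$, so that
Ref.~\cite{BH} treats the case $\lambda=1$. The covers with the fewest double
coverings turn out to be crystals, in which every third site holds a particle.
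This order survives exactly for $\lambda>2$, whatever the value of $\mu$. It
sets in with the exponent $\beta=4/5$ for finite $\mu$, and with $\beta=4/15$
if only minimum covers are admitted. The solution also gives two new facts
about $\lambda=1$. At finite $\mu$, that model lies exactly at the threshold
beyond which the sites of large degree acquire a finite density of particles.
At $\mu=\infty$, it has divergent fluctuations of period three. As a result,
the distance between two random minimum covers fluctuates much more than that
between vectors with independent entries.

To our knowledge, no equilibrium transition has been established before for a
hard-core gas on a Hanoi network. The simulations of Cheng and
Boettcher~\cite{Cheng} found jamming on HN5, but smooth equilibrium behavior.
Hlushchanka and Peters~\cite{HP} have developed a general theory of the
hard-core gas on recursive graphs, whose results on partition-function zeros
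assume bounded degrees. Edge weights of our kind are standard in the theory of
two-state spin systems~\cite{GJP}, and scale-dependent activities occur in
Jansen's hierarchical mixture of cubes~\cite{Jansen}.

The closest precedent for the mechanism is the scaling theory of RG flows that
depend on a control parameter, due to Nogawa, Hasegawa, and Nemoto~\cite{NHN}
and to Boettcher and Brunson~\cite{BB}. The latter explain how two crossing
lines of fixed points can produce a power law in the order parameter, and they
report $\beta=(3+\sqrt5)/4$ for the Ising ferromagnet on HN5. Our transition
is of that type. The order itself resembles that of Baxter's hard
hexagons~\cite{Baxter}, except that HN5 has no symmetry that makes its three
sublattices equivalent.

Section~\ref{sec:geometry} describes the network, and Sec.~\ref{sec:gas}
defines the weighted gas. In Sec.~\ref{sec:RG} we derive the RG and determine
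its flow. Section~\ref{sec:order} contains the theorems on sublattice order,
and Sec.~\ref{sec:conclusions} concludes. The longer estimates are carried out
in the Appendix.

\section{Geometry of HN5\label{sec:geometry}}

The network has $N=2^{k}+1$ sites $n=0,\ldots,2^{k}$. A site $0<n<2^k$ is on
\emph{level} $i$ if it is an odd multiple of $2^{i-1}$. For each
$0\leq j\leq k$, consecutive multiples of $2^{j}$ are joined by an edge. In
addition, on each level $i<k$, the site $2^{i-1}(4j+1)$ is joined to
$2^{i-1}(4j+3)$ for every $j$. A site on level $i<k$ then has degree $2i+1$.
The central site has degree $2k$, the two end sites have degree $k+1$, and
there are $|E|=5\cdot2^{k-1}-2$ edges.

A \emph{block} of level $i\geq1$ is an interval $[l,r]$ between consecutive
multiples of $2^{i}$. Its \emph{terminals} are $l$, $r$, and the midpoint $p$,
and they form a triangle. Its other sites are called \emph{inner}, and have no
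neighbors outside the block. A block of level $i+1$ consists of its halves
$[l,p]$ and $[p,r]$, the edge $\{l,r\}$, and an edge between the midpoints $c$
and $c'$ of the halves.

The length of every edge is a power of two. Hence no edge joins two sites of
the same residue class modulo 3. We call these classes the
\emph{sublattices}. The terminals of a block lie on three different
sublattices, and
\begin{equation}
c\equiv r,\qquad c'\equiv l\pmod 3 .
\label{eq:residues}
\end{equation}
For $k\geq2$, the central site is the only one of its degree, so no symmetry
of the network maps its sublattice to another one.

\section{Double Coverings in the Hard-Core Lattice Gas\label{sec:gas}}

Let $x_{n}=0$ if the site $n$ is in the cover, and $x_{n}=1$ if it holds a
particle. Covers correspond to configurations with no two adjacent particles.
The number of doubly covered edges is
\begin{equation}
W=\sum_{\{n,n'\}\in E}(1-x_{n})(1-x_{n'})=|E|-\sum_{n}\deg(n)\,x_{n}.
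\end{equation}
For $z=e^{\mu}$ and $\lambda>0$, we consider the ensemble with the partition
function
\begin{equation}
\Xi=\sum_{\rm covers}z^{\sum_{n}x_{n}}\,\lambda^{-W}
=\lambda^{-|E|}\sum_{\rm covers}\prod_{n}\left(z\lambda^{\deg(n)}\right)^{x_{n}}.
\label{eq:Xi}
\end{equation}
The first form treats all sites alike and all edges alike. The second is a
special case of the level-specific chemical potentials that Ref.~\cite{BH}
introduced as a probe, here with $\mu_{i}=\mu+(2i+1)\ln\lambda$. By
$\mu=\infty$ we mean the limit $z\to\infty$ at fixed $k$. This is the ensemble
of minimum covers with weights $\lambda^{-W}$.

Sublattice order is measured by the Fourier mode
\begin{equation}
\Psi=\sum_{n}\omega^{n}x_{n},\qquad\omega=e^{2\pi\mathrm{i}/3}.
\end{equation}
If the particles fill exactly one sublattice, then $|\Psi|/N\to1/3$. The
structure factor and its connected part are
\begin{equation}
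\chi=\frac1N\left\langle|\Psi|^{2}\right\rangle,\qquad
\chi_{c}=\frac1N\left\langle|\Psi-\langle\Psi\rangle|^{2}\right\rangle .
\end{equation}
We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two
positive constants.

\section{RG for the Weighted Lattice Gas\label{sec:RG}}

At most one terminal of a block is occupied. We give the block the
\emph{type} $\tL$, $\tM$, or $\tR$ if this is $l$, $p$, or $r$, and the type
$\tO$ if there is none. Let $Z_{i}^{T}$ be the sum of
$\prod(z\lambda^{\deg(n)})^{x_{n}}$ over the configurations of the inner sites
of a block of level $i$ and type $T$, with the product also restricted to inner
sites. Then $Z_{1}^{T}=1$ and $Z_{i}^{\tL}=Z_{i}^{\tR}$. As in
Ref.~\cite{BH}, one RG step sums over $x_{c}$ and $x_{c'}$. With
$t_{i}=z\lambda^{2i+1}$, it gives
\begin{equation}
Z_{i+1}^{\tO}=Z_{i}^{\tO}\left(Z_{i}^{\tO}+2t_{i}Z_{i}^{\tM}\right),\qquad
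Z_{i+1}^{\tL}=Z_{i}^{\tL}\left(Z_{i}^{\tO}+t_{i}Z_{i}^{\tM}\right),\qquad
Z_{i+1}^{\tM}=\left(Z_{i}^{\tL}\right)^{2}.
\label{eq:Z}
\end{equation}
For $\lambda=1$, the leading powers of $z$ reproduce the numbers 2, 7, 6, 159,
1350, and 21268575 of minimum covers listed in Ref.~\cite{BH} for
$k=2,\ldots,7$.

The ratios $a_{i}=Z_{i}^{\tL}/Z_{i}^{\tO}$ and
$b_{i}=t_{i}Z_{i}^{\tM}/Z_{i}^{\tO}$ satisfy
\begin{equation}
a_{i+1}=a_{i}\,\frac{1+b_{i}}{1+2b_{i}},\qquad
b_{i+1}=\frac{t_{i+1}a_{i}^{2}}{1+2b_{i}}.
\label{eq:ab}
\end{equation}
These equations already suggest the role of $\lambda=2$. A particle gains a
factor $\lambda$ from each level below it, on either side. It also loses the
factor $a_{i+1}/a_{i}$ by excluding a neighbor there, but this factor is never
smaller than $1/2$. Eliminating $a_{i}$ leaves
\begin{equation}
b_{i+2}=\lambda^{2}\,\frac{b_{i+1}}{1+2b_{i+1}}\,\frac{(1+b_{i})^{2}}{1+2b_{i}},
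\qquad b_{0}=0,\quad b_{1}=z\lambda^{3}.
\label{eq:b}
\end{equation}

The sequence $b_{i}$ determines the whole ensemble. Define
\begin{equation}
\sigma_{i}=\frac{b_{i}}{1+b_{i}},\qquad q_{i}=1-\sigma_{i},\qquad
\rho_{i}=\frac{b_{i}}{1+2b_{i}}=\frac{\sigma_{i}}{1+\sigma_{i}}.
\end{equation}
The entire network has type $\tO$, $\tL$, $\tM$, or $\tR$ with probabilities
in the proportion
\begin{equation}
1\;:\;z\lambda^{k+1}a_{k}\;:\;b_{k}/\lambda\;:\;z\lambda^{k+1}a_{k},
\qquad\text{where }2^{-k}\leq a_{k}\leq1 .
\label{eq:top}
\end{equation}
Reading Eq.~(\ref{eq:Z}) term by term, a block of level $i+1$ splits into
halves of the following types:
\begin{equation}
\begin{aligned}
\tM&\to(\tR,\tL),\\
\tL&\to(\tL,\tM)\text{ or }(\tL,\tO)&&\text{with probabilities }\sigma_{i},\ q_{i},\\
\tR&\to(\tM,\tR)\text{ or }(\tO,\tR)&&\text{with probabilities }\sigma_{i},\ q_{i},\\
\tO&\to(\tM,\tO),\ (\tO,\tM),\text{ or }(\tO,\tO)
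&&\text{with probabilities }\rho_{i},\ \rho_{i},\ 1-2\rho_{i}.
\end{aligned}
\label{eq:rule}
\end{equation}
Given their types, the halves continue independently. By
Eq.~(\ref{eq:residues}), if neither a block nor one of its halves has type
$\tO$, then their occupied terminals lie on the same sublattice. The blocks of
type $\tO$ are thus the defects of the crystal.

As $z\to\infty$, induction in Eq.~(\ref{eq:b}) shows that $b_{i}\to\infty$ for
odd $i$, while $b_{i}$ has a finite positive limit for even $i\geq2$. Hence the
rules (\ref{eq:rule}) also hold for $\mu=\infty$, with $\sigma_{i}=1$ on the
odd levels. In that case the entire network never has type $\tO$.

\subsection{Analysis of the Flow}

In terms of $u_{i}=1+2b_{i}$ and $\theta=\lambda/2$, Eq.~(\ref{eq:b}) reads
\begin{equation}
u_{i+2}=\Phi(u_{i+1},u_{i}),\qquad
\Phi(u',u)=1+\theta^{2}\left(1-\frac{1}{u'}\right)\frac{(u+1)^{2}}{u}.
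\label{eq:u}
\end{equation}
For $u,u'\geq1$, the function $\Phi$ is nondecreasing in $u$, $u'$, and
$\theta$. An inequality between two orbits at two consecutive indices
therefore persists, and $u_{i}$ is nondecreasing in $\lambda$. This lets us
control the flow globally.

We also use $\xi_{i}=\ln b_{i}$, for which
\begin{equation}
\xi_{i+2}=2\ln\lambda+\phi(\xi_{i+1})+\psi(\xi_{i}),\qquad
\phi'=1-2\rho,\qquad\psi'=2(\sigma-\rho)\leq2\rho .
\label{eq:xi}
\end{equation}
Here $\phi(\xi)=\xi-\ln(1+2e^{\xi})$ and
$\psi(\xi)=2\ln(1+e^{\xi})-\ln(1+2e^{\xi})$, and $\sigma,\rho$ are evaluated
at $b=e^{\xi}$.

\begin{lemma}\label{lem:flow}
For finite $\mu$, $\sigma_{i}$ tends to $0$ if $\lambda\leq1$, to $\lambda-1$
if $1<\lambda<2$, and to $1$ if $\lambda\geq2$. For $\mu=\infty$,
$\sigma_{2n}$ tends to $(\sqrt{1+2\lambda^{2}}-1)/2$ if $\lambda<2$, and to
$1$ otherwise. When the limit lies strictly between $0$ and $1$, the
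convergence is exponentially fast.
\end{lemma}

\emph{Proof.} Let $\mu$ be finite, so that $u_{1},u_{2}>1$. We have
\[
\Phi(u,u)-u=(u-1)\left[\theta^{2}(1+1/u)^{2}-1\right].
\]
This is positive for $1<u<u^{*}$ and negative for $u>u^{*}$, where $u^{*}$
equals $1$, $\lambda/(2-\lambda)$, or $\infty$ in the three cases. An orbit
that starts from two equal values greater than 1 is therefore monotone, does
not cross $u^{*}$, and tends to $u^{*}$. The sequence $u_{i}$ lies between the
two such orbits that start from $\min(u_{1},u_{2})$ and $\max(u_{1},u_{2})$.
This gives the limit of $\sigma_{i}=(u_{i}-1)/(u_{i}+1)$.

For $\mu=\infty$, the sequence $u_{2n+2}=\Phi(\infty,u_{2n})$ increases from
$u_{0}=1$. A finite fixed point must satisfy $\sigma(1+\sigma)=\lambda^{2}/2$.
There is exactly one for $\lambda<2$, which is then the limit, and there is
none for $\lambda\geq2$.

At a fixed point with $0<\sigma<1$, the derivatives $\phi'$ and $\psi'$ are
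nonnegative and have a sum less than 1. This gives the exponential rate.
\hfill$\square$

At $\lambda=2$ the flow is marginal, and Eq.~(\ref{eq:u}) has the exact
solutions $u_{i}=i+{\rm const}$. The next lemma, proved in Appendix~A,
describes the flow uniformly at and above this point. Put
\[
\delta=\theta-1,\qquad v_{i}=1+\theta+\ldots+\theta^{i-1},
\]
and let $\kappa=1$ for finite $\mu$ and $\kappa=1/3$ for $\mu=\infty$.

\begin{lemma}\label{lem:critical}
Fix $\mu\in(-\infty,\infty]$ and $\lambda_{1}>2$. There is a constant $C$ such
that $u_{i}\geq v_{i}/C\geq i/C$ for all $2\leq\lambda\leq\lambda_{1}$ and
$i\geq1$. Uniformly in these $\lambda$ and in $n\geq1$,
\begin{equation}
\frac{1}{u_{2n-1}}+\frac{1}{u_{2n}}
=\frac{2\kappa}{v_{2n}}\left[1+O\!\left(\sqrt{\delta+1/n}\right)\right].
\label{eq:pair}
\end{equation}
For $\lambda\leq2$, we have $u_{2n}\leq Cn$.
\end{lemma}

\subsection{Covers with the Fewest Double Coverings}

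\begin{proposition}
The covers that minimize $W$ are the complements of the sublattice of $0$, of
the sublattice of $2^{k}$, and, for odd $k$ only, of the third sublattice.
They are all minimum covers.
\end{proposition}

\emph{Proof.} Fix $k$ and $z=1$, and let $\lambda\to\infty$. The ensemble
becomes uniform on the minimizers of $W$. By Eq.~(\ref{eq:b}),
$b_{i}\asymp\lambda^{i+2}$ for odd $i$ and $b_{i}\asymp\lambda^{i}$ for even
$i\geq2$. In Eq.~(\ref{eq:top}), the types that survive are thus $\tL$, $\tR$,
and, for odd $k$, $\tM$. Since every $q_{i}\to0$, no defect is created, and the
particles fill the sublattice of the occupied terminal.

Each of these sublattices has $\lceil N/3\rceil$ sites. No configuration has
more particles, because the network splits into $\lceil N/3\rceil$ cliques:
the triangles $\{c,p,c'\}$ of the blocks of even level, and the two or three
terminals of the network that are left over.\hfill$\square$

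\subsection{Occupation of the Hubs}

Let $\pi_{i}$ be the distribution of the type of a uniformly chosen block of
level $i$, with $\tL$ and $\tR$ merged into one type $\tS$. By
Eq.~(\ref{eq:rule}),
\begin{equation}
\begin{aligned}
\pi_{i}(\tS)&=\pi_{i+1}(\tM)+\tfrac12\pi_{i+1}(\tS),\\
\pi_{i}(\tM)&=\tfrac12\sigma_{i}\,\pi_{i+1}(\tS)+\rho_{i}\,\pi_{i+1}(\tO),\\
\pi_{i}(\tO)&=\tfrac12q_{i}\,\pi_{i+1}(\tS)+(1-\rho_{i})\,\pi_{i+1}(\tO).
\end{aligned}
\label{eq:pi}
\end{equation}
The mean occupation of a site on level $i$ is $\pi_{i}(\tM)$.

\begin{proposition}
For finite $\mu$, the limit $\nu_{i}=\lim_{k\to\infty}\pi_{i}(\tM)$ exists, and
\begin{equation}
\lim_{i\to\infty}\nu_{i}=
\begin{cases}
0,&\lambda\leq1,\\
(\lambda-1)/(5\lambda-\lambda^{2}-3),&1\leq\lambda\leq2,\\
1/3,&\lambda\geq2.
\end{cases}
\end{equation}
At $\lambda=1$, we have $\nu_{i}\sim1/(2i)$ for every finite $\mu$.
\end{proposition}

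\emph{Proof.} View Eq.~(\ref{eq:pi}) as a Markov chain. The transition
probabilities from $\tS$ overlap those from $\tM$, and those from $\tO$, in a
mass of $1/2$. From the pair $(\tM,\tO)$, one step leads to $(\tS,\tM)$ or
$(\tS,\tO)$. Two copies of the chain can thus be coupled within any two steps
with probability at least $1/2$. It follows that the limit $k\to\infty$ exists,
and that for $i\to\infty$ it approaches the stationary law of the limiting
chain. That law gives $\tM$ the mass $\rho/(3\rho+q)$, and
Lemma~\ref{lem:flow} yields the three cases.

At $\lambda=1$, the limiting law is concentrated on $\tO$, so
$\nu_{i}\sim b_{i}$. Equation~(\ref{eq:b}) becomes
$1/b_{i+2}=(2+1/b_{i+1})(1-\sigma_{i}^{2})$. Since $b_{i}\to0$, this gives
first $b_{i+1}/b_{i}\to1$ and then $1/b_{i+1}-1/b_{i}\to2$.\hfill$\square$

In the gas of Ref.~\cite{BH} at finite $\mu$, the mean occupation of the hubs
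is therefore asymptotic to the inverse of their degree. Any positive cost for
double coverings raises it to a nonzero limit.

\section{Sublattice Order\label{sec:order}}

For a block $[l,r]$ of level $i$, let $F=\sum_{l<n<r}\omega^{n}x_{n}$. We claim
that its conditional means for the types $\tO,\tL,\tM,\tR$ have the form
\[
o_{i}\,\omega^{p},\qquad s_{i}\,\omega^{l},\qquad m_{i}\,\omega^{p},\qquad
s_{i}\,\omega^{r},
\]
with real coefficients. This holds for $i=1$, with $m_{1}=1$ and
$o_{1}=s_{1}=0$. By Eq.~(\ref{eq:residues}), $\omega^{c'}=\omega^{l}$,
$\omega^{c}=\omega^{r}$, and $\omega^{c}+\omega^{c'}=-\omega^{p}$. The rules
(\ref{eq:rule}) therefore preserve the form. With $d_{i}=m_{i}-o_{i}$, they give
\begin{equation}
m_{i+1}=1+2s_{i},\qquad s_{i+1}=s_{i}+o_{i}+\sigma_{i}d_{i},\qquad
o_{i+1}=-o_{i}-\rho_{i}d_{i}.
\label{eq:means}
\end{equation}
The signs in Eq.~(\ref{eq:means}) would seem to permit cancellations. However,
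in terms of $h_{i}=1+2s_{i}+o_{i}$ we obtain a closed system with positive
coefficients,
\begin{equation}
\begin{pmatrix}h_{i+1}\\ d_{i+1}\end{pmatrix}
=T(\sigma_{i})\begin{pmatrix}h_{i}\\ d_{i}\end{pmatrix},\qquad
T(\sigma)=\begin{pmatrix}1&2\sigma-\rho\\ 1&\rho\end{pmatrix},\qquad
h_{1}=d_{1}=1,
\label{eq:T}
\end{equation}
where $\rho=\sigma/(1+\sigma)$. Let $P_{i}=h_{i}+d_{i}$ and
$D_{i}=d_{i}/P_{i}$. The column sums of $T$ are $2$ and $2\sigma$, so that
\begin{equation}
P_{i+1}=2P_{i}(1-q_{i}D_{i}),\qquad\tfrac14\leq D_{i}\leq\tfrac12 .
\label{eq:P}
\end{equation}
The upper bound follows from $\sigma\geq\rho$, and the lower one from
$d_{i+1}\geq h_{i}\geq P_{i}/2$.

To find the fluctuations, we reveal the configuration one level at a time,
from the top. When a block of level $i+1$ splits, the conditional mean of
$\Psi$ changes by $d_{i}(\omega^{c}x_{c}+\omega^{c'}x_{c'})$ minus the
conditional expectation of this quantity. The increments are orthogonal. If
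$\overline{\Psi}$ denotes the mean of $\Psi$ given the type of the entire
network, then
\begin{equation}
\left\langle|\Psi-\overline{\Psi}|^{2}\right\rangle
=\sum_{i=1}^{k-1}2^{k-i-1}d_{i}^{2}
\left[\pi_{i+1}(\tS)\,\sigma_{i}q_{i}+\pi_{i+1}(\tO)\,\rho_{i}(2-\rho_{i})\right].
\label{eq:variance}
\end{equation}

\subsection{Results for $\lambda\geq2$}

\begin{theorem}\label{thm:order}
Fix $\mu\in(-\infty,\infty]$. Let $\beta=4/5$ if $\mu$ is finite and
$\beta=4/15$ if $\mu=\infty$. For every $\lambda>2$, $|\Psi|/N$ converges in
mean square to a constant $Q(\lambda)>0$ as $k\to\infty$. Moreover, there is a
constant $A=A(\mu)>0$ such that
\begin{equation}
\ell_{k}^{\,\beta}\,\frac{|\Psi|}{N}\longrightarrow A,\qquad
\ell_{k}=\sum_{j=0}^{k-1}\left(\frac{2}{\lambda}\right)^{j},
\label{eq:scaling}
\end{equation}
in mean square, as $k\to\infty$ and $\lambda\to2$ in any manner with
$\lambda\geq2$. In particular,
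\begin{equation}
Q(\lambda)\sim A\left(1-\frac2\lambda\right)^{\beta}\quad(\lambda\downarrow2),
\qquad\qquad
\frac{\langle|\Psi|\rangle}{N}\sim\frac{A}{(\log_{2}N)^{\beta}}\quad(\lambda=2).
\end{equation}
\end{theorem}

The proof is in Appendix~B, but the origin of the exponents can be seen here.
The leading eigenvector of $T(1)$ is $(3,2)$, so $D_{i}\to2/5$. Since
$q_{i}\approx2/u_{i}$, each level multiplies the order parameter by about
$1-4/(5u_{i})$. At $\lambda=2$ and finite $\mu$, we have $u_{i}\approx i$,
which gives $\beta=4/5$. In a minimum cover, defects are created on the even
levels only, and there $u_{i}\approx3i/2$. This divides the exponent by three.

\subsection{Results for $\lambda<2$}

Below the transition, the growth of $P_{i}$ is governed by a number $\Lambda$
defined as follows. For finite $\mu$, let $\Lambda=1$ if $\lambda\leq1$. If
$1<\lambda<2$, let $\Lambda$ be the leading eigenvalue of $T(\lambda-1)$, which
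is the positive root of
\begin{equation}
\lambda\Lambda^{2}-(2\lambda-1)\Lambda-2(\lambda-1)^{2}=0 .
\label{eq:Lambda}
\end{equation}
For $\mu=\infty$, take $\sigma=(\sqrt{1+2\lambda^{2}}-1)/2$ and let
$\Lambda^{2}$ be the leading eigenvalue of $T(1)T(\sigma)$. Then $\Lambda$ is
the largest root of
\begin{equation}
\Lambda^{4}-\left(\tfrac52+2\sigma-\tfrac12\rho\right)\Lambda^{2}+2(\sigma-\rho)=0 .
\label{eq:LambdaInf}
\end{equation}
In all cases $\Lambda<2$, as the column sums of these positive matrices show.

\begin{theorem}\label{thm:fluid}
Fix $\mu\in(-\infty,\infty]$ and $0<\lambda<2$. As $k\to\infty$,
\begin{equation}
\chi\asymp\chi_{c}\asymp
\begin{cases}
1,&\Lambda^{2}<2,\\
\log N,&\Lambda^{2}=2,\\
N^{\log_{2}(\Lambda^{2}/2)},&\Lambda^{2}>2.
\end{cases}
\label{eq:chi}
\end{equation}
In particular, $\Psi/N\to0$ in mean square.
\end{theorem}

\emph{Proof.} By Eq.~(\ref{eq:means}), $|o_{k}|\leq\sum_{i<k}d_{i}$. Hence
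$|\overline{\Psi}|=O(\sum_{i\leq k}P_{i})$. The bracket in
Eq.~(\ref{eq:variance}) is at most 1. For $i\leq k-2$ it is at least
$\sigma_{i}q_{i}/2$. Indeed, $\rho(2-\rho)\geq\rho\geq\sigma q$, and
$\pi_{i+1}(\tM)\leq1/2$ because the two halves of a block are never both of
type $\tM$.

Suppose first that $\mu$ is finite and $\lambda\leq1$. Then $\sigma_{i}\to0$,
so $D_{i}\to1/2$ and $P_{i+1}/P_{i}\to1$. This gives $\chi=O(1)$. The term
$i=2$ of Eq.~(\ref{eq:variance}) bounds $\chi_{c}$ away from zero.

In the other cases, Lemma~\ref{lem:flow} shows that the matrices in
Eq.~(\ref{eq:T}) approach strictly positive limits exponentially fast, along
even and along odd $i$. An entrywise comparison of their products gives
$d_{i}\asymp P_{i}\asymp\Lambda^{i}$. Here $\Lambda>1$, because the upper left
entry of $T$ is 1. Also, $\sigma_{i}q_{i}$ is bounded away from zero for even
$i$. Thus both $\chi$ and $\chi_{c}$ are of the order
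$\sum_{i\leq k}(\Lambda^{2}/2)^{i}$.\hfill$\square$

The criterion $\Lambda^{2}=2$ is the one familiar from the work of Kesten and
Stigum on branching processes~\cite{KS}. For finite $\mu$,
Eq.~(\ref{eq:Lambda}) shows that the structure factor diverges exactly when
\begin{equation}
\lambda\geq\tfrac12\left(3-\sqrt2+\sqrt{7-4\sqrt2}\right)=1.372\ldots
\end{equation}
For $\mu=\infty$ it diverges at every $\lambda>0$, because the left side of
Eq.~(\ref{eq:LambdaInf}) equals $-1-2\sigma-\rho<0$ at $\Lambda^{2}=2$. This
includes the uniformly random minimum covers sampled in Ref.~\cite{BH}. For
them, $\sigma=(\sqrt3-1)/2$ and $\rho=2-\sqrt3$, so that
\begin{equation}
\chi\asymp\chi_{c}\asymp N^{\zeta},\qquad
\zeta=\log_{2}\frac{1+3\sqrt3+\sqrt{108-42\sqrt3}}{8}=0.6009\ldots
\label{eq:zeta}
\end{equation}

Equation~(\ref{eq:zeta}) has a consequence for the Hamming distance
$H=\sum_{n}(x_{n}+x_{n}'-2x_{n}x_{n}')$ between two independent samples. Let
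$\Gamma$ be the covariance matrix of $x$. The part of $H$ that is bilinear in
the centered variables is orthogonal to the rest. With the Cauchy--Schwarz
inequality, this gives
\begin{equation}
{\rm Var}\,H\geq4\sum_{n,n'}\Gamma_{nn'}^{2}
\geq\frac{4}{N^{2}}\Big|\sum_{n,n'}\Gamma_{nn'}\,\omega^{n-n'}\Big|^{2}
=4\chi_{c}^{2}.
\end{equation}
For uniformly random minimum covers, the standard deviation of $H$ is thus at
least of order $N^{\zeta}$. For vectors with independent entries it is at most
$\sqrt{N}/2$. The resemblance to random vectors observed in Ref.~\cite{BH}
therefore does not extend to the fluctuations.

\subsection{Gibbs States and Free Energy}

Seen from a uniformly chosen site, a large HN5 is a nested sequence of blocks
$B_{1}\subset B_{2}\subset\ldots$, where independent fair coins decide whether
$B_{i}$ is the left or the right half of $B_{i+1}$. We call the union an
\emph{infinite network}, and number its sites consecutively with
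$B_{1}=\{0,1,2\}$. Almost surely, every site is an inner site of some $B_{i}$.

A \emph{Gibbs state} is a law on configurations such that, for each $i$ and
conditionally on all other sites, the inner sites of $B_{i}$ are generated
from its type by the rules (\ref{eq:rule}). For finite $\mu$ this is
equivalent to the usual definition for the weights in Eq.~(\ref{eq:Xi}).

\begin{theorem}\label{thm:gibbs}
Fix $\mu\in(-\infty,\infty]$ and $\lambda>0$. Almost every infinite network
has a unique Gibbs state if $\lambda\leq2$, and exactly three extremal Gibbs
states if $\lambda>2$. In the state with label $j\in\{0,1,2\}$, almost surely,
all sufficiently large $B_{i}$ have an occupied terminal on sublattice $j$.
\end{theorem}

Neither this transition nor the change in the hubs at $\lambda=1$ produces a
singularity of finite order in the free energy at finite $\mu$.

\begin{theorem}\label{thm:smooth}
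The limit $f=\lim_{k\to\infty}N^{-1}\ln\Xi$ is infinitely differentiable in
$(\mu,\lambda)$ for all finite $\mu$ and all $\lambda>0$.
\end{theorem}

These two theorems are proved in Appendices~C and~D.

\section{Conclusions\label{sec:conclusions}}

A cost of more than $\ln2$ per doubly covered edge turns the vertex covers of
HN5 into a crystal of period three, at any chemical potential. We have
obtained the order-parameter exponent, its finite-size scaling form for
$\lambda\geq2$, the Gibbs states of a typical infinite network, and the growth
of the structure factor in the whole phase diagram. Restricting the ensemble to
minimum covers leaves the critical point unchanged, but lowers $\beta$ from
$4/5$ to $4/15$. Even without any cost, minimum covers have divergent
fluctuations toward the crystal.

We have not determined the crossover between the two exponents when $\mu$
grows with the system size. We also expect essential singularities of $f$ at
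$\lambda=1$ and $\lambda=2$, but we have not proved that $f$ fails to be
analytic there.

\section*{Appendix}

In Appendices~A and~B, we take $2\leq\lambda\leq\lambda_{1}$. All constants
depend only on $\mu$ and $\lambda_{1}$.

\subsection*{A. The Flow Near the Transition}

We prove Lemma~\ref{lem:critical}, first for finite $\mu$. For $\theta\geq1$,
$v\geq1$, and $w\geq2$, we have
\begin{align}
\Phi(\theta v+1,v)&=1+\frac{\theta^{3}(v+1)^{2}}{\theta v+1}
\geq1+\theta^{2}(v+1)\geq\theta(\theta v+1)+1,
\label{eq:sub}\\
\Phi(\theta w+\theta^{2},w)&\leq\theta^{2}w+2\theta^{2}+\frac{\theta^{2}-1}{w}
\leq\theta(\theta w+\theta^{2})+\theta^{2}.
\label{eq:super}
\end{align}
The two steps in Eq.~(\ref{eq:super}) use
$\theta w+\theta^{2}\leq\theta^{2}(w+1)$ and $(\theta+1)/w\leq\theta^{2}$.

At $\lambda=2$, Lemma~\ref{lem:flow} gives $u_{i}\to\infty$. By monotonicity in
$\lambda$, there is a fixed $i_{0}$ with $u_{i_{0}+1}\geq v_{1}$ and
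$u_{i_{0}+2}\geq v_{2}$ in the whole range of $\lambda$. Since
$v_{i+1}=\theta v_{i}+1$, Eq.~(\ref{eq:sub}) propagates this bound. Likewise,
choose a constant $w_{1}\geq\max(2,u_{1},u_{2})$ and set
$w_{i+1}=\theta w_{i}+\theta^{2}$. Equation~(\ref{eq:super}) gives
$u_{i}\leq w_{i}$. Thus, for $i>i_{0}$,
\[
v_{i-i_{0}}\leq u_{i}\leq w_{1}\theta^{i-1}+\theta^{2}v_{i-1}.
\]
Now $v_{i}=\theta^{i_{0}}v_{i-i_{0}}+v_{i_{0}}$ and $\theta^{i}=1+\delta v_{i}$.
Hence $u_{i}\geq v_{i}/C$ and $|u_{i}-v_{i}|\leq C(1+\delta v_{i})$ for all
$i\geq1$. Together with $v_{i}\geq i$ and $v_{i+1}/v_{i}=1+O(\delta+1/i)$, this
proves Eq.~(\ref{eq:pair}) with $\kappa=1$.

For $\mu=\infty$, the odd $u_{i}$ are infinite. The numbers $U_{n}=u_{2n}$
satisfy
\[
U_{n+1}=\theta^{2}U_{n}+1+2\theta^{2}+\theta^{2}/U_{n},\qquad U_{0}=1 .
\]
Let $V_{n}=\sum_{j<n}\theta^{2j}=v_{2n}/(1+\theta)$. Summing the recursion gives
\[
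\frac{U_{n}}{V_{n}}=\frac{\theta^{2n}}{V_{n}}+1+2\theta^{2}
+\theta^{2}\sum_{j=0}^{n-1}\frac{g_{j}}{U_{j}},\qquad
g_{j}=\frac{\theta^{2(n-1-j)}}{V_{n}}.
\]
In particular $U_{n}\geq3V_{n}\geq3n$, so $\sum_{j}U_{j}^{-2}$ is bounded. The
weights $g_{j}$ sum to 1, and each is at most
$\theta^{2n}/V_{n}=\theta^{2}-1+1/V_{n}=O(\delta+1/n)$. By the Cauchy--Schwarz
inequality, $U_{n}/V_{n}=3+O(\sqrt{\delta+1/n})$. This proves
Eq.~(\ref{eq:pair}) with $\kappa=1/3$.

In both cases these estimates give $u_{2n}\leq Cn$ at $\lambda=2$.
Monotonicity extends that bound to $\lambda<2$.

\subsection*{B. Scaling of the Order Parameter}

We prove Theorem~\ref{thm:order} in three steps. By Lemma~\ref{lem:critical},
\[
q_{i}=\frac{2}{u_{i}+1}=O(1/i),\qquad\rho_{i}=\tfrac12-O(1/i).
\]
From some fixed level on, we therefore have $P_{i+1}/P_{i}\geq5/3$ and
$1-\rho_{i}\leq2/3$. Since $P_{i}$ is nondecreasing,
\begin{equation}
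P_{i}\leq C\,(3/5)^{k-i}P_{k}\qquad(1\leq i\leq k).
\label{eq:growth}
\end{equation}

\emph{Conditional means.} Equations~(\ref{eq:means})--(\ref{eq:P}) give
\[
D_{i+1}=\frac{1-(1-\rho_{i})D_{i}}{2(1-q_{i}D_{i})}=\frac12-\frac{D_{i}}{4}+O(1/i),
\qquad
\frac{o_{i+1}}{P_{i+1}}=-\frac{o_{i}/P_{i}+\rho_{i}D_{i}}{2(1-q_{i}D_{i})}.
\]
A sequence that eventually obeys $|e_{i+1}|\leq\frac23|e_{i}|+C/i$ is
$O(1/i)$. We apply this first to $D_{i}-2/5$ and then to $o_{i}/P_{i}+1/15$.
The starting values are bounded uniformly in $\lambda$, since
$|o_{i}|\leq iP_{i}$. We find
\[
D_{i}=\frac25+O(1/i),\qquad\frac{o_{i}}{P_{i}}=-\frac1{15}+O(1/i).
\]
Because $m_{i}=d_{i}+o_{i}$ and $s_{i}=(h_{i}-o_{i}-1)/2$, both $m_{i}/P_{i}$
and $s_{i}/P_{i}$ equal $1/3+O(1/i)$.

\emph{Concentration.} Equation~(\ref{eq:top}) gives $\pi_{k}(\tO)=O(1/k)$. By
Eq.~(\ref{eq:pi}), $\pi_{i}(\tO)\leq q_{i}+\frac23\pi_{i+1}(\tO)$ from a fixed
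level on. Hence $\pi_{i}(\tO)=O(1/i)$ for all $i\leq k$, and the bracket in
Eq.~(\ref{eq:variance}) is $O(1/i)$. With Eq.~(\ref{eq:growth}), the sum there
is at most
\[
CP_{k}^{2}\sum_{i<k}\frac{(18/25)^{k-i}}{i}=O(P_{k}^{2}/k).
\]
By the first step, $|\overline{\Psi}|=P_{k}/3+O(P_{k}/k)$ unless the network
has type $\tO$, in which case $|\overline{\Psi}|=O(P_{k})$. Altogether,
\begin{equation}
\left\langle\left(\frac{|\Psi|}{N}-X_{k}\right)^{2}\right\rangle
\leq\frac{CX_{k}^{2}}{k},\qquad
X_{k}=\frac{P_{k}}{3\cdot2^{k}}=\frac13\prod_{i=1}^{k-1}(1-q_{i}D_{i}).
\label{eq:concentration}
\end{equation}
For $\lambda>2$, the $q_{i}$ are summable and each factor is at least $1/2$.
Thus $X_{k}$ converges to a limit $Q(\lambda)>0$. As $\lambda_{1}$ is
arbitrary, this proves the first assertion of the theorem.

\emph{The scaling form.} Since $\ell_{i}=v_{i}/\theta^{i-1}$, we have
$\ell_{1}=1$ and $\ell_{i+1}/\ell_{i}=1+1/(\theta v_{i})$. Therefore
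\begin{equation}
\ln\left(3X_{k}\ell_{k}^{\,\beta}\right)=\sum_{i=1}^{k-1}
\left[\ln(1-q_{i}D_{i})+\beta\ln\left(1+\frac{1}{\theta v_{i}}\right)\right].
\label{eq:logsum}
\end{equation}
The first logarithm is $-4/(5u_{i})+O(i^{-2})$, and the second is
$[1+O(\delta+1/i)]/v_{i}$. Let $\epsilon_{n}(\lambda)$ be the sum of the terms
$i=2n-1$ and $i=2n$. Because $\beta=4\kappa/5$, their leading parts cancel by
Eq.~(\ref{eq:pair}), and
\[
|\epsilon_{n}(\lambda)|\leq C\left(n^{-3/2}+\frac{\sqrt{\delta}}{v_{2n}}\right).
\]
For $\delta>0$, we have $\sum_{i}1/v_{i}\leq C\ln\ell_{\infty}=C\ln(\theta/\delta)$.
The second term in the bound thus has a sum that tends to zero with $\delta$,
and it vanishes at $\delta=0$. Each $\epsilon_{n}$ is continuous in $\lambda$,
and an unpaired last term of Eq.~(\ref{eq:logsum}) is $O(1/k)$. Hence, as
$k\to\infty$ and $\lambda\to2$, the sum in Eq.~(\ref{eq:logsum}) tends to the
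absolutely convergent series $\sum_{n}\epsilon_{n}(2)$. With
Eq.~(\ref{eq:concentration}), this proves Eq.~(\ref{eq:scaling}) for
$A=\frac13\exp\sum_{n}\epsilon_{n}(2)$.

\subsection*{C. Counting Gibbs States}

We prove Theorem~\ref{thm:gibbs}. In any Gibbs state, the types of
$B_{k},B_{k-1},\ldots$ form a Markov chain. Its transitions are given by
Eq.~(\ref{eq:rule}), keeping the left or the right half as the coins prescribe.
The distributions of these types determine the state.

Let $\lambda\leq2$. Divide the steps of the chain into consecutive groups of
six, such that steps 1, 3, and 5 of each group arrive at even levels. Call a
group \emph{good} if its first five steps go left, left, right, left, right. In
a good group, every starting type can reach $\tO$:
\begin{itemize}
\item A chain that starts in $\tR$ can enter $\tO$ at step 1.
\item A chain that starts in $\tL$ stays there for two steps and can enter
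$\tO$ at step 3.
\item A chain that starts in $\tM$ either enters $\tO$ at step 2, or passes
through $\tR,\tM,\tL,\tL$ and can enter $\tO$ at step 5.
\end{itemize}
At steps 1, 3, and 5, the probability of entering is $q_{i}$ for an even $i$.
In the $n$th group from the bottom, this is at least $1/(Cn)$ by
Lemma~\ref{lem:critical}. A chain in $\tO$ stays there with probability at
least $1/2$ per step. From every starting type, a good group therefore ends in
$\tO$ with probability at least $1/(64Cn)$. It contracts total variation
distances by the factor $1-1/(64Cn)$.

The groups are good independently, each with probability $1/32$. So the sum of
$1/n$ over the good groups diverges almost surely. Any two Gibbs states then
give the same law to the type of each $B_{i}$, and they coincide.

Now let $\lambda>2$, so that $\sum_{i}q_{i}<\infty$. In any Gibbs state, the
probability $y_{i}$ that $B_{i}$ has type $\tO$ satisfies
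$y_{i}\leq q_{i}+\frac23y_{i+1}$ for large $i$. Iterating upward shows that
$\sum_{i}y_{i}<\infty$. Almost surely, then, only finitely many $B_{i}$ have
type $\tO$. By the remark after Eq.~(\ref{eq:rule}), the occupied terminals of
all large $B_{i}$ lie on one sublattice $J$. This is a tail variable, so
conditioning on it preserves the Gibbs property. It remains to show that there
is exactly one Gibbs state with $J=j$ for each $j$.

Let $\mathbb{P}_{k}^{j}$ be the law on $B_{k}$ generated by occupying its
terminal on sublattice $j$. In a Gibbs state with $J=j$, that terminal is
occupied with a probability tending to 1. The state must thus be the local
limit of the $\mathbb{P}_{k}^{j}$. Conversely, $\mathbb{P}_{k+1}^{j}$ and
$\mathbb{P}_{k}^{j}$ differ on $B_{k}$ by at most $q_{k}$ in total variation.
So the local limit exists, and it inherits the Gibbs property. In it, the
terminal of $B_{k}$ on sublattice $j$ is occupied with probability at least
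$1-\sum_{i\geq k}q_{i}$, which forces $J=j$.

\subsection*{D. Derivatives of the Free Energy}

We prove Theorem~\ref{thm:smooth}. Equation~(\ref{eq:Z}) gives
$Z_{i+1}^{\tO}=u_{i}(Z_{i}^{\tO})^{2}$. By Eq.~(\ref{eq:ab}),
$b_{i}\leq t_{i}$, so $\ln u_{i}=O(i)$ and the weights in Eq.~(\ref{eq:top})
sum to $e^{O(k)}$. Hence
\begin{equation}
f=-\frac52\ln\lambda+\sum_{i=1}^{\infty}2^{-i-1}\ln\left(1+2e^{\xi_{i}}\right).
\label{eq:f}
\end{equation}
Let $\partial$ be a partial derivative of order $n\geq1$ in $(\mu,\ln\lambda)$.
All derivatives of $\phi$ and $\psi$ of positive order are bounded on the real
line. Differentiating Eq.~(\ref{eq:xi}) therefore gives
\[
\partial\xi_{i+2}=(1-2\rho_{i+1})\,\partial\xi_{i+1}
+2(\sigma_{i}-\rho_{i})\,\partial\xi_{i}+Y_{i},
\]
where $Y_{i}$ is a polynomial with bounded coefficients in the derivatives of
$\xi_{i}$ and $\xi_{i+1}$ of orders $1,\ldots,n-1$. Since
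$0\leq\sigma_{i}-\rho_{i}\leq\rho_{i}$, the quantity
$G_{i}=|\partial\xi_{i+1}|+2\rho_{i}|\partial\xi_{i}|$ satisfies
\[
G_{i+1}\leq G_{i}+|Y_{i}| .
\]
By induction on $n$, every derivative of $\xi_{i}$ grows at most polynomially
in $i$, uniformly on compact sets of parameters. The same is then true of
$\ln(1+2e^{\xi_{i}})$. The series in Eq.~(\ref{eq:f}) can thus be
differentiated term by term any number of times.

\end{document}
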